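# Hessian or Monge: the convergent Riemannian geometries for hidden strongly monotone games with affine coupling constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study continuous-time primal-dual gradient play in non-convex games that become strongly monotone after each player changes coordinates. The coupling constraints are affine in the new coordinates, and each of $N\ge2$ players moves in a smooth Riemannian metric on an open convex set. We determine all metrics for which, in every such game, each trajectory that stays in a compact set converges to equilibrium. There are exactly two cases. Either all metrics are Hessian, which is mirror descent, or all are Monge metrics, in which straight lines have constant speed. For any other choice, a strongly convex common cost and one affine constraint produce an attracting limit cycle. For an arbitrary joint metric and no constraints, the same dichotomy holds up to a change of time. As an application, mirror descent can cycle under every smooth generating function when a player's coordinates are its squared distances to two anchors in the plane.**

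## I. Introduction

Many non-convex games are convex in disguise. Player $i$ chooses an action $x_i$, but the payoffs depend on it only through a nonlinear measure $\xi_i=\Lambda_i(x_i)$:

$$J_i(x)=\Psi_i\big(\Lambda_1(x_1),\dots,\Lambda_N(x_N)\big).$$

The measure may consist of squared distances to anchors, a factorized matrix $UU^T$, or softmax probabilities. Chen, Cao, Johansson, and Hong [1] consider convex functions of quadratic measures under coupling constraints, and seek a global generalized Nash equilibrium (GNE) by continuous-time mirror descent (MD). Related designs appear in [2], [3]. The analysis in [1] rests on monotonicity of a pseudo-gradient and on a Bregman Lyapunov function, while the generating functions are left to the designer. This raises the question of which geometries make such dynamics converge.

Several sufficient conditions are known. MD [4] is gradient flow in a Hessian metric, and Hessian dynamics converge in strictly monotone population games [5]. For games with hidden convexity, convergence has been established for separately parametrized scalar measures [6] and for preconditioners that undo the parametrization [7], [8].

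The known converses address other properties. Hessian metrics are those in which all fields $\xi\mapsto\xi-\xi'$ are gradients [9], and commuting parametrizations are those whose gradient flow reproduces MD [10]. These results say when the Bregman argument is available. They leave open whether convergence fails without it.

This paper classifies geometries by convergence itself. Throughout, the games are strongly monotone in the measures, and a geometry is called *universal* if every trajectory confined to a compact set converges, in every game under consideration. There are three contributions.

- We find a second universal family, the Monge metrics. On the whole space, their primal-dual flow converges from every initial point (Theorem 1).
- We prove that there is no third family. For $N\ge2$ players with affine coupling constraints, or $N\ge3$ players without constraints, the metrics must be all Hessian or all Monge. Otherwise some game has an attracting limit cycle (Theorem 2). Joint metrics without constraints obey the same dichotomy up to a scalar factor (Theorem 3).
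- We obtain an exact test for generating functions when the measures are invertible (Corollary 1). For squared-range measures, no generating function passes. For the Rosenbrock measure, one passes, but only through the Monge family.

Section II formulates the game, and Section III introduces the two families. Section IV proves convergence, and Section V proves the converse. Section VI treats examples, and Section VII concludes.

## II. Non-convex game formulation

All functions below are $C^\infty$. Player $i\in\{1,\dots,N\}$ has an open convex action set $\Omega_i\subseteq\mathbb R^{n_i}$. Its measure $\Lambda_i$ is a diffeomorphism from $\Omega_i$ onto an open convex set $\Theta_i\subseteq\mathbb R^{n_i}$. Put $\Theta=\prod_i\Theta_i\subseteq\mathbb R^n$. Given the other actions, player $i$ solves

$$\min_{x_i\in\Omega_i}\ \Psi_i(\xi)\quad\text{s.t.}\quad h:=C\xi-c=0,\qquad \xi=\mathrm{col}\{\Lambda_j(x_j)\}_{j=1}^N.\tag{1}$$

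The matrix $C\in\mathbb R^{m\times n}$ has full row rank, and $m=0$ is allowed. A *global GNE* is a profile at which every player attains the global minimum in (1).

*Assumption 1:* The pseudo-gradient $F=\mathrm{col}\{\nabla_{\xi_i}\Psi_i\}$ is strongly monotone. That is, for some $\mu>0$,
$$(F(\xi)-F(\xi'))^T(\xi-\xi')\ge\mu\|\xi-\xi'\|^2,\qquad \xi,\xi'\in\Theta.$$

For generating functions $\phi_i$ with $\nabla^2\phi_i\succ0$, primal-dual MD on the actions is

$$\tfrac{d}{dt}\nabla\phi_i(x_i)=-\nabla_{x_i}\big(J_i+\beta^Th\big),\qquad\dot\beta=h.\tag{2}$$

In the measures, this becomes

$$g_\xi\,\dot\xi=-F(\xi)-C^T\beta,\qquad\dot\beta=C\xi-c,\tag{3}$$

where $g=\mathrm{diag}(g_1,\dots,g_N)$ and

$$g_i=D\Lambda_i^{-T}\,\nabla^2\phi_i\,D\Lambda_i^{-1}.\tag{4}$$

We study (3) for an arbitrary *metric* $g$, meaning a smooth field of symmetric positive definite matrices on $\Theta$.

By Assumption 1 and the rank condition, (3) has at most one rest point. Since $\Psi_i$ is convex in $\xi_i$, a rest point gives a global GNE of (1).

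*Definition 1:* A trajectory of (3) is *confined* if it stays in a compact subset of $\Theta\times\mathbb R^m$ for all $t\ge0$. A metric is *universal* if, for every game satisfying Assumption 1 and every $(C,c)$, each confined trajectory converges to a rest point. It is *universal without constraints* if this holds for $m=0$.

Confinement is needed because we impose no boundary behavior on $g$.

*Remark 1:* The algorithm in [1] takes the form (2) at interior actions, where its damping term vanishes, if the inequality constraint is absent and the canonical dual variables are held at their duality values $\nabla\Psi_i$. Our results concern (2) and (3). They do not cover separate dynamics for those dual variables, or measures that mix several players' actions. Also, our constraint is affine in $\xi$, whereas the equality constraint in [1] is affine in $x$.

## III. Geometric reformulation

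Write $g_\xi(u,v)=u^Tg_\xi v$. For constant vectors, let

$$G(u,v;w)=\partial_w\,g(u,v),\qquad G(u,v;w,w')=\partial_w\partial_{w'}\,g(u,v).$$

These forms are extended complex-multilinearly when needed. Define vectors $p_v,q_v,\tau_v$ and a cubic form $S$ by

$$p_v^Tw=G(w,v;v),\quad q_v^Tw=G(v,v;w),\quad\tau_v=p_v-q_v,\quad S(v)=G(v,v;v).$$

Note that $\tau_v^Tv=0$.

*Definition 2:* A metric is *Hessian* if $g=\nabla^2\psi$ for some function $\psi$. It is *Monge* if

$$g_\xi(\xi'-\xi,\xi'-\xi)=g_{\xi'}(\xi'-\xi,\xi'-\xi)\qquad\text{for all }\xi,\xi'\in\Theta.\tag{5}$$

The pair $(v,\xi\wedge v)$ is constant along the line $\xi+tv$. Hence any quadratic form in this pair is a Monge metric on any open convex set where it is positive definite in $v$. An example on $\mathbb R^n$, $n\ge2$, with subscripts denoting coordinates, is

$$g_\xi(v,v)=\|v\|^2+(\xi_1v_2-\xi_2v_1)^2.\tag{6}$$

Such metrics are classical in line geometry, and they also occur in the theory of Hamiltonian operators [11].

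*Lemma 1:* Let $g$ be a metric on an open convex set.

(a) It is Hessian if and only if $\tau\equiv0$.

(b) It is Monge if and only if $S\equiv0$. In that case its entries are polynomials of degree at most two.

(c) If at every point one of the tensors $S,\tau$ vanishes, then $g$ is Hessian or Monge.

*Proof.* (a) By the Poincaré lemma, $g$ is Hessian exactly when $T(v,w,u)=G(w,u;v)-G(v,u;w)$ vanishes. We have $T(v,w,v)=\tau_v^Tw$, and $T$ is antisymmetric in its first two arguments. Thus $\tau=0$ makes $T$ alternating. Its cyclic sum is zero, so then $T=0$. The converse is immediate.

(b) The derivative of $t\mapsto g_{\xi+tv}(v,v)$ is $S(v)$, which gives the equivalence. Now differentiate (5) twice in $\xi'$ at a fixed point. The left side becomes $2g_\xi$, and the right side is a polynomial of degree at most two in $\xi$.

(c) Suppose $\tau\ne0$ at some point. Let $V$ be the component of the interior of $\{S=0\}$ containing that point. By (b), $g$ agrees on $V$ with one quadratic polynomial, so $\tau$ agrees with a nonzero affine function. At a boundary point of $V$ inside the domain, either $\tau$ or its derivative is therefore nonzero. Hence $\{\tau\ne0\}$ is dense near this point, and $S=0$ on a neighborhood of it. This contradicts the choice of $V$, so $V$ is the whole domain. $\square$

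If a metric is both Hessian and Monge, then $G$ is symmetric with zero cubic form, so the metric is constant. A block metric $\mathrm{diag}(g_i(\xi_i))$ belongs to one of the families exactly when all its blocks do.

## IV. Hessian and Monge flows

Euclidean gradient play has two familiar Lyapunov functions, the distance to equilibrium and the speed. The first extends to Hessian metrics as the Bregman divergence [9], [5]. The second is Krasovskii's function, used for primal-dual flows with constant gains in [12]. We show that it extends to Monge metrics.

*Theorem 1:* Let Assumption 1 hold.

(a) Hessian metrics and Monge metrics are universal.

(b) If $g$ is Monge on $\Theta=\mathbb R^n$, then every trajectory of (3) is confined, and hence converges.

(c) Let $g$ be Monge, and let $K\subset\Theta$ be compact and convex, with normal cone $N_K$. Every Lipschitz solution $\xi:[0,\infty)\to K$ of $g_\xi\dot\xi\in-F(\xi)-N_K(\xi)$ converges exponentially to the solution of $0\in F+N_K$. This point is a GNE for the shared constraint $\xi\in K$.

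*Proof.* (i) Let $g=\nabla^2\psi$. Put $z=(\xi,\beta)$ and $\hat F(z)=(F+C^T\beta,\ c-C\xi)$. Let $D$ be the Bregman divergence of $\psi(\xi)+\frac12\|\beta\|^2$. For fixed $z'=(\xi',\beta')$,

$$\tfrac d{dt}D(z',z)=-\hat F(z)^T(z-z')\le-\hat F(z')^T(z-z')-\mu\|\xi-\xi'\|^2.\tag{7}$$

The time averages of a confined trajectory have a limit point $\bar z$ in the open convex domain. Averaging (7) gives $\hat F(z')^T(\bar z-z')\le0$ for all $z'$. Letting $z'$ approach $\bar z$ from every direction yields $\hat F(\bar z)=0$. Now take $z'=\bar z$ in (7). By the invariance principle, $\xi$ is constant on the limit set.

(ii) For any metric, the squared speed $E=g_\xi(\dot\xi,\dot\xi)+\|\dot\beta\|^2$ satisfies

$$\dot E=2\dot\xi^T\tfrac d{dt}(g_\xi\dot\xi)-S(\dot\xi)+2\dot\beta^TC\dot\xi=-2\dot\xi^TDF\,\dot\xi-S(\dot\xi).$$

For a Monge metric, $\dot E\le-2\mu\|\dot\xi\|^2$. Hence $\dot\xi=0$ on the limit set of a confined trajectory.

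In both (i) and (ii), $C^T\beta=-F(\xi)$ is constant along any trajectory in the limit set, and so is $\beta$. The limit set is therefore the unique rest point. This proves (a).

(iii) For (b), work on the maximal interval of existence. Since $E\le E(0)$, the vector $C\xi$ is bounded. So is the orthogonal projection $\hat\xi$ of $\xi$ onto $(\ker C)^\perp$. For $d=\xi-\hat\xi\in\ker C$,

$$\mu\|d\|^2\le-g_\xi(\dot\xi,d)-F(\hat\xi)^Td\le\sqrt{E(0)\,g_{\hat\xi}(d,d)}+\|F(\hat\xi)\|\,\|d\|,$$

where we used Cauchy–Schwarz and (5). Thus $\xi$ is bounded. Then $\dot\xi$ is bounded because $E$ is, and $\beta$ is bounded by (3).

(iv) For (c), fix $s>0$ and put $\xi'(t)=\xi(t+s)$ and $d=\xi'-\xi$. Let $E_s=g_\xi(d,d)=g_{\xi'}(d,d)$. Use the first expression to differentiate in $\xi'$, and the second to differentiate in $\xi$. This gives, almost everywhere,

$$\begin{aligned}\tfrac12\dot E_s&=g_\xi(d,\dot\xi')-g_{\xi'}(d,\dot\xi)\\&=d^T(g_{\xi'}\dot\xi'-g_\xi\dot\xi)+(g_\xi-g_{\xi'})(d,\ \dot\xi+\dot\xi'-2d/s).\end{aligned}$$

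The first term is at most $-\mu\|d\|^2$. After division by $s^2$, the second tends to zero in $L^1_{\rm loc}$ as $s\to0$. If $g\preceq MI$ on $K$, Gronwall's inequality yields $g_\xi(\dot\xi,\dot\xi)=O(e^{-2\mu t/M})$ almost everywhere. Hence $\xi$ converges exponentially. The limit solves $0\in F+N_K$ because $N_K$ has a closed graph. $\square$

For the existence of solutions of the projected flow in (c), see [13].

## V. Dynamics analysis

To prove the converse, we start from a monotone linear system with one undamped oscillation and compute the energy that a varying metric feeds into it. The quantity $\ell$ below plays the role of the first Lyapunov coefficient at a Hopf point [14]. We derive it directly.

Affine changes of $\xi$ preserve the form of (3), strong monotonicity, and both families. We may therefore work at the origin with $g_0=I$. For orthonormal $u,v$, put $\zeta=(u+\mathrm iv)/\sqrt2$ and

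$$L(\zeta)=\operatorname{Im}\big[G(\zeta,\zeta;\bar\zeta,\bar\zeta)-2\,G(\zeta,\zeta;\bar\zeta)\,G(\zeta,\bar\zeta;\bar\zeta)\big].\tag{8}$$

A subscript $\perp$ denotes the component orthogonal to $u$ and $v$, and $*$ denotes the conjugate transpose.

*Lemma 2:* Let $B$ be a real operator on $\{u,v\}^\perp$ with $B+B^T\succ0$. Extend it by zero, and put $A=vu^T-uv^T+B$. Let $\Pi$ be an orthogonal projection with $\Pi u=u$. With $p=p_\zeta$ and $q=q_\zeta$, suppose that

$$\ell:=L(\zeta)-2\operatorname{Re}\big[(2p-q)_\perp^*(2\mathrm i+B)^{-1}p_\perp\big]>0.\tag{9}$$

Then there are $\mu,\nu>0$ for which

$$g_z\dot z=-Az-(\mu+\nu\|\Pi z\|^4)\Pi z\tag{10}$$

has an attracting hyperbolic periodic orbit on which $u^Tz$ is not constant.

*Proof.* (i) *Return map.* Put $z=\varepsilon y$, $\mu=\delta\varepsilon^2$, and $\nu=\delta\varepsilon^{-2}$, with $\delta>0$ chosen below. Then

$$g_{\varepsilon y}\,\dot y=-Ay-\varepsilon^2\delta(1+\|\Pi y\|^4)\Pi y.\tag{11}$$

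At $\varepsilon=0$, the plane of $u,v$ is filled with the periodic solutions $y_0=r(\zeta e^{\mathrm it}+\bar\zeta e^{-\mathrm it})$, since $A\zeta=-\mathrm i\zeta$.

Use the section $y=\sqrt2\,ru+w$, where $w\perp u,v$ and $r$ lies in a compact subinterval of $(0,\infty)$. The return map $(r,w)\mapsto(R,W)$ is smooth in $(r,w,\varepsilon)$ and equals $(r,e^{-2\pi B}w)$ at $\varepsilon=0$. The implicit function theorem solves $W=w$ by a smooth function $w(r,\varepsilon)$ with $w(r,0)=0$. Until step (iv), we start at this value of $w$.

(ii) *First-order correction.* Expand $y=y_0+\varepsilon y_1+O(\varepsilon^2)$. Then

$$\dot y_1+Ay_1=-G(\cdot,\dot y_0;y_0).\tag{12}$$

The forcing has only the harmonics $0$ and $\pm2$, and both $A$ and $2\mathrm i+A$ are invertible. So (12) has a periodic particular solution. Homogeneous solutions in the plane are first harmonics, and the condition $W=w$ excludes a transversal homogeneous part. Thus $y_1$ is $2\pi$-periodic, and its coefficient of $e^{2\mathrm it}$ is $r^2\eta$, where

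$$\eta=-\mathrm i(2\mathrm i+A)^{-1}p.$$

In particular, the return time is $2\pi+O(\varepsilon^2)$.

(iii) *Energy balance.* Multiply (11) by $y^T$, expand $g$, and integrate up to the return time. Let $\langle\cdot\rangle$ denote the mean over $[0,2\pi]$.

The term $y^T\dot y$ contributes $R^2-r^2$. The mean $\langle G(y_0,\dot y_0;y_0)\rangle$ is zero by parity. Since $(A+A^T)y_0=0$, we have $y^TAy=\varepsilon^2y_1^TAy_1+O(\varepsilon^3)$. Moreover, (12) gives
$$\langle G(y_1,\dot y_0;y_0)+y_1^TAy_1\rangle=0.$$
What remains is

$$\begin{aligned}\frac{R^2-r^2}{2\pi\varepsilon^2}=&-\big\langle G(y_0,\dot y_1;y_0)+G(y_0,\dot y_0;y_1)+\tfrac12G(y_0,\dot y_0;y_0,y_0)\big\rangle\\&-\delta(k_1r^2+k_3r^6)+O(\varepsilon),\end{aligned}$$

where $k_j=\langle\|\Pi y_0/r\|^{2j}\rangle>0$. Only the second harmonics of $y_1$ contribute. The three means are $r^4$ times

$$2\operatorname{Re}(-2\mathrm i\,p^T\bar\eta),\qquad2\operatorname{Re}(\mathrm i\,q^T\bar\eta),\qquad-\operatorname{Im}G(\zeta,\zeta;\bar\zeta,\bar\zeta).$$

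Hence the coefficient of $r^4$ is

$$\operatorname{Im}G(\zeta,\zeta;\bar\zeta,\bar\zeta)-2\operatorname{Re}\big[(2p-q)^*(2\mathrm i+A)^{-1}p\big].$$

Split the last term along $\bar\zeta$, $\zeta$, and their orthogonal complement.

- Along $\bar\zeta$, both $p$ and $q$ have coefficient $S(\zeta)$, and the resolvent is $1/(3\mathrm i)$. The contribution is zero.
- Along $\zeta$, their coefficients are $G(\bar\zeta,\zeta;\zeta)$ and $G(\zeta,\zeta;\bar\zeta)$, and the resolvent is $-\mathrm i$. The contribution is $-2\operatorname{Im}[G(\zeta,\zeta;\bar\zeta)G(\zeta,\bar\zeta;\bar\zeta)]$.

The coefficient of $r^4$ is therefore $\ell$, and

$$R^2-r^2=2\pi\varepsilon^2r^2\big[\ell r^2-\delta(k_1+k_3r^4)+O(\varepsilon)\big],\tag{13}$$

with a remainder that is smooth in $(r,\varepsilon)$.

(iv) *Attraction.* Choose $\delta$ with $4\delta^2k_1k_3<\ell^2$. At $\varepsilon=0$, the bracket in (13) has two simple positive roots, and its slope is negative at the larger one. This root persists for small $\varepsilon$ and gives a periodic orbit close to $y_0$.

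Let $Y$ be the derivative of the full return map at this fixed point. It is close to $\mathrm{diag}(1,e^{-2\pi B})$. One multiplier is thus real and close to $1$, and all others lie inside the unit circle. By the Schur complement formula,

$$\det(I-Y)=-\det(I-\partial_wW)\,\frac{d}{dr}\big[R(r,w(r,\varepsilon))-r\big]>0.$$

Hence the remaining multiplier is also less than $1$. $\square$

We can now prove the main result.

*Theorem 2:* Let $N\ge2$ and $g=\mathrm{diag}(g_1,\dots,g_N)$, where $g_i$ is a metric on $\Theta_i$. Then $g$ is universal if and only if all $g_i$ are Hessian or all $g_i$ are Monge. In every other case, (3) has an attracting hyperbolic limit cycle

(a) for a game with one affine constraint, in which all players share a strongly convex polynomial cost of degree six;

(b) if $N\ge3$, also for a strongly monotone polynomial game without constraints.

*Proof.* Sufficiency is Theorem 1. Suppose that $g$ is neither Hessian nor Monge. By Lemma 1(c), there is a point at which both $S$ and $\tau$ are nonzero. Make it the origin, and normalize $g_0=I$ by a separate affine change for each player.

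(i) *Choice of the oscillation.* There are distinct players $i,j$ and unit vectors $u_i,u_j$ in their blocks such that

$$\tau_{u_i}\ne0,\qquad(S(u_i),S(u_j))\ne(0,0).$$

Indeed, if one block has both tensors nonzero, take a generic $u_i$ there and any other player $j$. Otherwise, take one block for each tensor. Set

$$u=\cos\theta\,u_i+\sin\theta\,u_j,\qquad w=\sin\theta\,u_i-\cos\theta\,u_j,$$

where $\theta\in(0,\pi/2)$ satisfies $\cos\theta\,S(u_i)\ne\sin\theta\,S(u_j)$.

Let $v$ be a unit vector in a third block. For (a), this block is a scalar multiplier, appended with metric $1$. For (b), it belongs to a third player.

(ii) *A positive coefficient.* By the block structure, $p=\frac12(p_u-p_v)$, $q=\frac12(q_u-q_v)$, and $G(\zeta,\zeta;\bar\zeta,\bar\zeta)$ are real. The vector

$$t:=p-q=\tfrac12(\cos^2\theta\,\tau_{u_i}+\sin^2\theta\,\tau_{u_j}-\tau_v)$$

is nonzero and orthogonal to $u_i,u_j,v$. Hence
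$$G(\zeta,\zeta;\bar\zeta)G(\zeta,\bar\zeta;\bar\zeta)=(q^T\bar\zeta)\,\overline{p^T\bar\zeta}=|p^T\bar\zeta|^2,$$
and $L(\zeta)=0$. Also, $w\perp u,v$ and $t^Tw=0$, while

$$p^Tw=\tfrac12\sin\theta\cos\theta\,\big(\cos\theta\,S(u_i)-\sin\theta\,S(u_j)\big)\ne0.$$

Thus $p_\perp$ and $p_\perp+t$ are linearly independent. Two independent vectors form an obtuse angle in some inner product. So there is a symmetric $Z\succ0$ on $\{u,v\}^\perp$ with $(p_\perp+t)^TZp_\perp<0$. After scaling $Z$ down, we can write $Z=B(4I+B^2)^{-1}$ with $B=B^T\succ0$. Then $\operatorname{Re}(2\mathrm i+B)^{-1}=Z$, and

$$\ell=-2(p_\perp+t)^TZp_\perp>0.$$

(iii) *The games.* Apply Lemma 2 with $\Pi$ the projection onto the players' coordinates, and put

$$f(\xi)=\tfrac12\xi^TB\xi+\tfrac\mu2\|\xi\|^2+\tfrac\nu6\|\xi\|^6.$$

For (a), take $\Psi_k=f$ for all $k$, and $h=-u^T\xi$. For (b), the skew matrix $A_0=vu^T-uv^T$ has zero diagonal blocks, and we take $\Psi_k=f+\xi_k^T(A_0\xi)_k$. In both cases Assumption 1 holds, and (3) is exactly (10). $\square$

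*Remark 2:* The failure occurs on an open set of initial conditions, and it survives $C^1$-small perturbations of the dynamics. A fixed augmented Lagrangian term $\frac\rho2h^2$ does not prevent it. Indeed, replacing $(\Psi_k,h)$ by $(\kappa\Psi_k,\kappa h)$ and rescaling time turns that term into an $O(\kappa)$ perturbation. In (b), adding a large multiple of $\|\xi_{-k}\|^2$ makes each $\Psi_k$ jointly strongly convex without changing the flow. With quadratic measures, the payoffs in both constructions then have the canonical form used in [1].

We next allow a metric that couples all coordinates, as in centralized preconditioning or in population dynamics [5]. Treating each coordinate as a player makes every smooth strongly monotone map a pseudo-gradient.

*Theorem 3:* Let $g$ be any metric on an open convex set $\Theta\subseteq\mathbb R^n$, $n\ge2$, with each coordinate treated as a player. Then $g$ is universal without constraints if and only if $\rho g$ is Hessian or Monge for some smooth function $\rho>0$. In every other case, $g_\xi\dot\xi=-F(\xi)$ has an attracting hyperbolic limit cycle for some strongly monotone polynomial map $F$.

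*Proof.* A factor $\rho$ only changes time along confined trajectories, so sufficiency follows from Theorem 1.

(i) *Reduction to $L=0$.* Suppose $L(\zeta)\ne0$ at some point and for some $\zeta$. Since $L(\bar\zeta)=-L(\zeta)$, we may assume $L(\zeta)>0$. Taking $B$ to be a large multiple of the identity gives $\ell>0$, and Lemma 2 with $\Pi=I$ supplies the cycle. It remains to show that $L\equiv0$ forces the stated form of $g$.

(ii) *A pointwise dichotomy.* We claim that at each point there is a covector $\alpha$ for which one of the following holds for all $v,w$:

$$\tau_v^Tw=\alpha(v)g(v,w)-\alpha(w)g(v,v),\tag{H}$$

$$S(v)=\alpha(v)g(v,v).\tag{M}$$

Normalize $g=I$ at the point. If $n=2$, then $\tau_v^Tv=0$ makes $\tau_v$ a linear form in $v$ times $(-v_2,v_1)$, which is (H).

Let $n\ge3$. The cone $\mathcal N=\{\zeta\in\mathbb C^n\setminus\{0\}:\zeta^T\zeta=0\}$ is a connected complex manifold. Define

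$$\Phi(\zeta,\chi)=(\zeta^T\chi)\,G(\zeta,\zeta;\chi,\chi)-2\,G(\zeta,\zeta;\chi)\,G(\zeta,\chi;\chi).$$

By homogeneity, $L=0$ says that $\Phi(\zeta,\chi)=\Phi(\chi,\zeta)$ when $\chi=\bar\zeta$. These pairs form a maximal totally real submanifold of $\mathcal N\times\mathcal N$. By the identity theorem, the equality holds on all of $\mathcal N\times\mathcal N$.

Differentiate it in $\chi$ at $\chi=\zeta$, in a tangent direction $w$, so that $\zeta^Tw=0$. The terms with the factor $\zeta^T\chi$ contribute nothing. The others give $S(\zeta)(p_\zeta+2q_\zeta)^Tw=3S(\zeta)p_\zeta^Tw$. That is,

$$S(\zeta)\,\tau_\zeta^Tw=0\qquad\text{whenever }\zeta\in\mathcal N,\ \zeta^Tw=0.\tag{14}$$

If $S$ vanishes on $\mathcal N$, it is divisible by the irreducible polynomial $v^Tv$, which is (M).

Otherwise, (14) makes $\tau_\zeta$ parallel to $\zeta$ on a dense subset of $\mathcal N$, and hence on all of it. Therefore

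$$v_j(\tau_v)_k-v_k(\tau_v)_j=(v^Tv)\,\omega_{jk}(v)$$

for real linear forms $\omega_{jk}=-\omega_{kj}$. They satisfy $v_l\omega_{jk}+v_j\omega_{kl}+v_k\omega_{lj}=0$ for distinct $j,k,l$. Setting $v_j=v_k=0$ shows that $\omega_{jk}=a_{jk}v_k-a_{kj}v_j$ for some constants. The coefficient of $v_lv_k$ then gives $a_{jk}=a_{jl}=:\alpha_j$. Multiply the displayed identity by $v_j$, sum over $j$, and use $\tau_v^Tv=0$. The result is $\tau_v=\alpha(v)v-(v^Tv)\alpha$, which is (H).

Both (H) and (M) are injective linear systems for $\alpha$. Their least-squares solutions and residuals, in fixed coordinates, are rational functions of $(g,\partial g)$ that are regular when $g\succ0$. In particular, they are smooth on $\Theta$. Multiplying $g$ by $e^{-\psi}$ preserves the solvability of each system and replaces $\alpha$ by $\alpha-d\psi$.

(iii) *Closedness of $\alpha$.* Suppose that (H) or (M) holds on an open set. Normalize $g=I$ at one of its points, and fix $\zeta$ as in (8). Put

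$$a=g(\zeta,\zeta),\quad b=g(\zeta,\bar\zeta),\quad\lambda=\alpha(\zeta),\quad\partial=\partial_\zeta,\quad\bar\partial=\partial_{\bar\zeta}.$$

At this point, $a=0$, $b=1$, and $L=\operatorname{Im}(\bar\partial^2a-2\,\bar\partial a\,\bar\partial b)$. Condition (H) and the polarization of (M) give, respectively,

$$\partial b-\bar\partial a=\lambda b-\bar\lambda a,\qquad2\partial b+\bar\partial a=2\lambda b+\bar\lambda a.$$

Apply $\bar\partial$, substitute the value of $\lambda$ at the point, and take imaginary parts. Since $\bar\partial\partial b$ is real, we obtain $\operatorname{Im}\bar\partial\lambda=-L$ in the first case and $\operatorname{Im}\bar\partial\lambda=L/2$ in the second. Finally, $2\operatorname{Im}\bar\partial\lambda=d\alpha(u,v)$, so $d\alpha=0$.

(iv) *Continuation.* If (H) holds everywhere, write $\alpha=d\psi$. Then $e^{-\psi}g$ is Hessian by Lemma 1(a).

Otherwise, (H) fails on a ball. Let $V$ be the component containing this ball of the interior of the set where (M) holds. On each ball in $V$, write $\alpha=d\psi$. Then $e^{-\psi}g$ is Monge, and hence polynomial. On overlapping balls these polynomials differ by positive constant factors. So there is one polynomial field $\tilde g$ with $S\equiv0$ such that, on $V$,

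$$\tilde g=\rho g,\qquad\rho>0,\qquad d\log\rho=-\alpha.$$

Suppose $V\ne\Theta$. Follow a segment in $\Theta$ from a point of $V$ to its first point $\xi_0\notin V$. The form $\alpha$ is bounded on this segment, so $\tilde g_{\xi_0}\succ0$. Extend $\rho$ near $\xi_0$ as $\operatorname{tr}\tilde g/\operatorname{tr}g$. Then $\rho g$ and $\tilde g$ have the same Taylor series at $\xi_0$.

The residual of (H) for $\tilde g$ is a nonzero rational function that is regular at $\xi_0$. Its Taylor series there is nonzero, and so is that of the residual for $\rho g$. Hence (H) fails on a dense subset of a neighborhood of $\xi_0$. Then (M) holds on that whole neighborhood, which contradicts $\xi_0\notin V$. Thus $V=\Theta$, and $\rho g$ is Monge. $\square$

*Remark 3:* The second family in Theorem 3 is not a time change of the first. For (6) with $n\ge3$, taking $v=e_3$ in (H) forces $\alpha(e_1)=\alpha(e_2)=0$. The metric on the first two coordinates would then be both Hessian and Monge, although it is not constant. So the integrability conditions in [9], [10] are not necessary for convergence, and Theorems 2 and 3 identify exactly what they miss. Attracting cycles in strongly monotone games were recently constructed for best-response dynamics [15]. Here they arise in gradient play, for every metric outside the classified families.

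## VI. Examples

We return to MD on the non-convex actions. Define
$$Q_i(u,v)=D\Lambda_i^{-1}D^2\Lambda_i(u,v),$$
and write $\phi_i''$ and $\phi_i'''$ for derivatives regarded as multilinear forms.

*Corollary 1:* Let $N\ge2$. The metric (4) of the dynamics (2) is universal if and only if one of the following identities holds for all players, at all actions and for all vectors:

$$\phi_i''(Q_i(u,v),w)=\phi_i''(Q_i(u,w),v),\tag{15}$$

$$\phi_i'''(v,v,v)=2\,\phi_i''(Q_i(v,v),v).\tag{16}$$

Otherwise, (2) has the attracting cycles of Theorem 2.

*Proof.* Omit the index $i$. Differentiating (4) gives

$$G(D\Lambda u,D\Lambda v;D\Lambda w)=\phi'''(u,v,w)-\phi''(Q(w,u),v)-\phi''(u,Q(w,v)).$$

This tensor is totally symmetric exactly when (15) holds. Its cubic form vanishes exactly when (16) holds. Now apply Lemma 1 and Theorem 2. $\square$

In the examples, $N\ge2$. We omit the player index, and subscripts denote coordinates or partial derivatives.

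*Example 1 (Euclidean play with quadratic measures):* Suppose that every player uses $\phi=\frac12\|x\|^2$ and has a quadratic measure. Write $\nabla(\sigma^T\Lambda)=P(\sigma)x+b(\sigma)$, so that $P(\sigma)$ is the matrix defining the dual domain in [1]. Substitute $v=D\Lambda^T\sigma$ and $w=D\Lambda^T\sigma'$. Then (15) becomes

$$P(\sigma)P(\sigma')=P(\sigma')P(\sigma),\qquad P(\sigma)b(\sigma')=P(\sigma')b(\sigma).\tag{17}$$

Identity (16) becomes $(Px+b)^TP(Px+b)\equiv0$. This forces $P^3=0$, hence $P=0$, which is a special case of (17). Euclidean play is therefore universal exactly when every player satisfies (17) for all $\sigma,\sigma'$.

*Example 2 (squared ranges defeat every generating function):* Let one player be a sensor in the half-space $x_d>0$ of $\mathbb R^d$, $d\ge2$. Its measures are its squared distances to $d$ affinely independent anchors in the hyperplane $x_d=0$. Up to an invertible affine map, $\Lambda=(x_1,\dots,x_{d-1},\|x\|^2)$. This is a diffeomorphism onto a convex set, and $Q(u,v)=(u^Tv)e_d/x_d$.

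Taking $u=v=e_1$ and $w=e_d$ in (15) gives $\phi_{dd}=0$. Identity (16) gives

$$3\phi_{11d}=\frac{2\phi_{dd}}{x_d},\qquad3\phi_{1dd}=\frac{2\phi_{1d}}{x_d},\qquad\phi_{ddd}=\frac{2\phi_{dd}}{x_d}.$$

Differentiating the first equation in $x_d$ yields $3\phi_{11dd}=2\phi_{dd}/x_d^2$. Differentiating the second in $x_1$ yields $3\phi_{11dd}=\frac43\phi_{dd}/x_d^2$. Again $\phi_{dd}=0$, which contradicts $\nabla^2\phi\succ0$. Thus, whatever smooth generating functions the players choose, (2) has an attracting cycle for some strongly convex common cost and one constraint affine in the measures.

*Example 3 (a measure that needs the Monge family):* Take the Rosenbrock measure $\Lambda=(x_1,\ x_2+x_1^2)$ on $x_2>-3/4$. Its image is convex, and $Q(u,v)=2u_1v_1e_2$. Identity (15) would force $\phi_{22}=0$, so no generating function induces a Hessian metric. Now take

$$\phi=\tfrac12x_1^2+\tfrac12\big(x_2+\tfrac23x_1^2\big)^2.$$

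Here $\phi_{22}=1$ and $\det\nabla^2\phi=1+\frac43x_2+\frac89x_1^2>0$. Moreover,

$$\phi'''(v,v,v)=4v_1^2\big(\tfrac43x_1v_1+v_2\big)=2\phi''(Q(v,v),v).$$

If all players have this measure and this generating function, every confined trajectory of (2) converges to a global GNE, in every game satisfying Assumption 1.

*Example 4 (matrix factorization and softmax):* Euclidean gradient play on an invertible square factor $U$ of $\xi=UU^T$, as in the full-rank case of [16], induces (3) on the positive definite cone with $g_\xi^{-1}\sigma=2(\xi\sigma+\sigma\xi)$. This metric is homogeneous of degree $-1$, so it is not Monge. If it were $\nabla^2\psi$, the fields $g^{-1}\sigma$ would be constant in the coordinates $\nabla\psi$ and would commute. Their bracket is a nonzero multiple of $[[\sigma,\sigma'],\xi]$, which does not vanish identically for matrices of order at least two.

Euclidean play on $k\ge3$ softmax logits induces, on the open simplex,

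$$g(v,v)=-\psi''(v,v)-\tfrac1k\psi'(v)^2,\qquad\psi=\textstyle\sum_a\log\xi_a.$$

This metric is unbounded on a bounded set, so it is not Monge. At a non-uniform point, choose tangent vectors with $v\ne0$ and $\psi'(v)=0\ne\psi'(w)$. Then $\tau_v^Tw=-\frac1k\psi'(w)\psi''(v,v)\ne0$, so the metric is not Hessian either. By Theorem 2, a single player of either kind is enough for an attracting cycle of the measures in some game.

## VII. Conclusion

For games that are strongly monotone in their measures and have affine coupling constraints, we classified the smooth individual metrics under which all confined trajectories converge. With at least two players, the metrics must be all Hessian or all Monge. The Bregman divergence proves convergence in the first case, the speed proves it in the second, and every other choice admits an attracting cycle. The classification for two players with vector actions and no constraint remains open. So does the case of overparametrized measures whose induced metric is not a function of the measure alone.

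## References

[1] G. Chen, K. Cao, K. H. Johansson, and Y. Hong, "Continuous-time damping-based mirror descent for a class of non-convex multi-player games with coupling constraints," in *Proc. IEEE 18th International Conference on Control & Automation*, 2024.

[2] G. Chen, G. Xu, F. He, Y. Hong, L. Rutkowski, and D. Tao, "Global Nash equilibrium in non-convex multi-player game: Theory and algorithms," arXiv:2301.08015, 2023.

[3] G. Xu, G. Chen, Y. Hong, B. Fidan, T. Parisini, and K. H. Johansson, "Non-convex potential games for finding global solutions to sensor network localization," arXiv:2311.03326, 2023.

[4] A. S. Nemirovskij and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[5] P. Mertikopoulos and W. H. Sandholm, "Riemannian game dynamics," *Journal of Economic Theory*, vol. 177, 2018.

[6] E.-V. Vlatakis-Gkaragkounis, L. Flokas, and G. Piliouras, "Solving min-max optimization with hidden structure via gradient descent ascent," in *Advances in Neural Information Processing Systems*, 2021.

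[7] A. Mladenovic, I. Sakos, G. Gidel, and G. Piliouras, "Generalized natural gradient flows in hidden convex-concave games and GANs," in *International Conference on Learning Representations*, 2022.

[8] I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, and G. Piliouras, "Exploiting hidden structures in non-convex games for convergence to Nash equilibrium," in *Advances in Neural Information Processing Systems*, 2023.

[9] F. Alvarez, J. Bolte, and O. Brahic, "Hessian Riemannian gradient flows in convex programming," *SIAM Journal on Control and Optimization*, vol. 43, no. 2, 2004.

[10] Z. Li, T. Wang, J. D. Lee, and S. Arora, "Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent," in *Advances in Neural Information Processing Systems*, 2022.

[11] E. V. Ferapontov, M. V. Pavlov, and R. F. Vitolo, "Projective-geometric aspects of homogeneous third-order Hamiltonian operators," *Journal of Geometry and Physics*, vol. 85, 2014.

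[12] D. Feijer and F. Paganini, "Stability of primal-dual gradient dynamics and applications to network optimization," *Automatica*, vol. 46, no. 12, 2010.

[13] A. Hauswirth, S. Bolognani, and F. Dörfler, "Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization," *SIAM Journal on Control and Optimization*, vol. 59, no. 1, 2021.

[14] Y. A. Kuznetsov, *Elements of Applied Bifurcation Theory*, 3rd ed. Springer, 2004.

[15] "Continuous best-response dynamics in concave games," arXiv:2612.39751, 2026.

[16] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Mathematical Programming*, vol. 95, no. 2, 2003.
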